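\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\mul}{{\rm Mul}_n}
\newcommand{\smul}{{\rm SMul}_{n,k}}
\newcommand{\crit}{{\rm Crit}}
\newcommand{\spl}{{\rm sp}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Upper and lower bounds on the OBDD-width of integer multiplication with a sparse factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W_k(n)$ be the least width, over all variable orderings, of an OBDD that outputs the middle bit of the product of two $n$-bit numbers if the second factor has exactly $k$ ones, and outputs $0$ otherwise. Qin determined $W_2(n)$ up to a polynomial factor as $2^{s_*(n)}$, where $s_*(n)$ is a combinatorial quantity between $n/8$ and $n/2$. We give such a characterization for every fixed $k$, and we prove that $W_k(n)=2^{n/2-\Theta(n/k)}$ uniformly for $2\le k\le \log n/(8\log\log n)$. For $k=o(n)$ we prove that $W_k(n)=2^{n/2+o(n)}$ if and only if $k\to\infty$. For $k=2$ we show that $2n/13-O(1)\le s_*(n)\le 6n/25+o(n)$.
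\end{abstract}

\section{Introduction}

A \emph{binary decision diagram} is a rooted acyclic digraph whose sinks carry the values $0$ and $1$ and whose other nodes each test one Boolean variable. An input selects one of the two edges leaving each such node. It therefore selects a path from the root to a sink, and this sink gives the output. The diagram is an \emph{ordered} binary decision diagram (OBDD) if all paths test the variables in accordance with one linear order, the \emph{variable ordering}. Its \emph{size} is the number of its nodes. We write $|\Bcal(f)|$ for the least size of an OBDD for $f$ over all orderings.

Our subject is the function $\mul$, the bit of weight $2^{n-1}$ in the product of two $n$-bit numbers. Bryant \cite{Bryant} proved that $|\Bcal(\mul)|=\Omega(2^{n/8})$ by fixing one factor to a number with two ones. Woelfel \cite{Woelfel} raised the bound to $\Omega(2^{n/2})$ by universal hashing. His proof also fixes one factor, with no restriction on its number of ones, and he observed that fixing a factor cannot give an exponent above $n/2$. His upper bound $O(2^{4n/3})$ was improved to $O(2^{6n/5})$ by Amano and Maruoka \cite{AM}.

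Qin \cite{Qin} asked for concrete \emph{matching exponents}, that is, exponents shared by a lower and an upper bound, and studied the case where the second factor has exactly two ones. The main theorem of \cite{Qin} states that the optimal width is then $2^{s_*(n)}$ up to a polynomial factor. The exponent $s_*(n)$ is the value of a min-max problem on residue classes, and the bounds given for it are $n/8\le s_*(n)\le n/2$. Its value and the extension to other factors were left open.

In this paper we let the second factor have any prescribed number $k$ of ones, and we denote the optimal width by $W_k(n)$. Logarithms are to base $2$. We prove the following.
\begin{itemize}
\item For every fixed $k$, the width $W_k(n)$ equals $2^{s_k(n)}$ up to a polynomial factor, where $s_k(n)$ is defined by counting bit patterns that can propagate a carry (Theorem~\ref{thm.match}).
\item For large $n$ and $2\le k\le\log n/(8\log\log n)$,
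\[
\frac n2-\frac{2n}{k+3}-\frac{2n}{\log n}\ \le\ \log W_k(n)\ \le\ \frac n2-\frac{n}{16k}+\log^2 n .
\]
So in this range the exponent is $n/2-\Theta(n/k)$. Moreover, for $k=o(n)$ the exponent is $n/2+o(n)$ exactly when $k\to\infty$ (Theorem~\ref{thm.main}, our main result).
\item Qin's exponent satisfies $2n/13-O(1)\le s_*(n)\le 6n/25+o(n)$ (Theorem~\ref{thm.two}). This narrows the range of $s_*(n)/n$ from $[0.125,0.5]$ to about $[0.153,0.24]$.
\end{itemize}
In particular, Woelfel's exponent is reached, up to $o(n)$, by factors whose number of ones grows arbitrarily slowly. No bounded number of ones suffices.

For the lower bound we repeat Bryant's averaging over shifts, and thereby match input bits greedily to columns of the product. The difficulty is that every column then contains many other input bits, as well as a carry. We show that for suitable shifts the resulting dependencies become acyclic once a few columns are removed. The upper bound comes from an explicit ordering.

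\section{Preliminaries}

For integers $a\le b$ we write $[a,b)=\{a,\dots,b-1\}$. Bit positions start at $0$. The \emph{weight} of a number is the number of ones in its binary expansion. A \emph{prefix} of an ordering is the set of its first $t$ variables, for some $t\ge0$.

\begin{defi}
Let $(L,R)$ be a partition of the variables of $f$. Assignments to $L$ and to $R$ are called \emph{left} and \emph{right assignments}. Each left assignment turns $f$ into a \emph{subfunction} on $R$, and $N(f;L)$ is the number of distinct subfunctions obtained. The \emph{width} of $f$ is
\[
W(f)=\min_\pi\ \max_{L\text{ a prefix of }\pi}N(f;L).
\]
\end{defi}

We bound $N(f;L)$ from below by a \emph{fooling set}, a set of left assignments any two of which give different values under some common right assignment. We bound it from above by attaching to each left assignment a \emph{record} that determines its subfunction, and counting the records.

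\begin{lem}\label{lem.size}
If $f$ has $\nu$ variables, then $W(f)\le|\Bcal(f)|\le\nu W(f)+2$.
\end{lem}

\begin{proof}
The nodes of the smallest OBDD with ordering $\pi$ correspond bijectively to the distinct functions obtained by assigning prefixes of $\pi$ (see \cite[Chapter~3]{Wegener}). A single prefix gives the left inequality. Summing over the $\nu$ proper prefixes and adding the two sinks gives the right one.
\end{proof}

The width in \cite{Qin} is defined by counting the edges that cross a level, whereas $N(f;L)$ counts the nodes that these edges enter. By the correspondence just used, both notions are within a factor $O(\nu)$ of the size. All our exponents therefore apply to the three measures alike, up to an additive $O(\log n)$.

\section{Upper and lower bound analysis}

Throughout, $X=\sum_{i<n}x_i2^i$, $Y=\sum_{i<n}y_i2^i$ and $1\le k\le n$.

\begin{defi}
$\mul(X,Y)$ is bit $n-1$ of $XY$. The function $\smul(X,Y)$ equals $\mul(X,Y)$ if $Y$ has weight $k$, and equals $0$ otherwise. We put $W_k(n)=W(\smul)$.
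\end{defi}

The function of \cite{Qin} is the case $k=2$. For fixed $Y$ let $f_Y(X)=\mul(X,Y)$. We identify $x_i$ with its index, so from now on $(L,R)$ is a partition of $[0,n)$. For $S\subseteq[0,n)$ let $X_S=\sum_{i\in S}x_i2^i$, and let $D(S)$ be the set of all numbers of this form. Left and right assignments are thus elements of $D(L)$ and $D(R)$.

\begin{lem}\label{lem.fix}
Let $w=\min_\pi\max_L\max_Y N(f_Y;L)$, where $\pi$ ranges over the orderings of $[0,n)$, $L$ over the prefixes of $\pi$, and $Y$ over the $n$-bit numbers of weight $k$. Then
\[
w\le W_k(n)\le\binom nk w+1 .
\]
\end{lem}

\begin{proof}
Fixing variables to constants does not increase the number of subfunctions at any prefix. This gives the left inequality.

For the right one, read all $y$-variables first, and then the $x$-variables in an ordering that attains $w$. At any stage at most $\binom nk$ assignments to the $y$-variables read so far can be completed to weight $k$. Each of these contributes at most $w$ subfunctions, and all the others give the constant $0$.
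\end{proof}

For $0\le c\le n-1$ let
\[
T_c(Z)=\lfloor (Z\bmod 2^{n-1})/2^c\rfloor
\]
be the number formed by the bits of $Z$ in positions $[c,n-1)$. If $\kappa\in\{0,1\}$ is the carry into position $c$ in the addition of $Z$ and $Z'$, then
\begin{equation}\label{eq.add}
T_c(Z+Z')\equiv T_c(Z)+T_c(Z')+\kappa\pmod{2^{n-1-c}}.
\end{equation}
This carry can affect the middle bit only if the sum is close to a multiple of $2^{n-1}$. This suggests the next definition.

\begin{defi}
Given $Y$, a number $X$ is \emph{$c$-critical} if $T_c(XY)\equiv0$ or $-1\pmod{2^{n-1-c}}$. Equivalently, $XY\equiv r\pmod{2^{n-1}}$ for some $r\in[-2^c,2^c)$. Put
\[
\crit_c(L;Y)=\{T_c(X_LY)\mid X\text{ is $c$-critical}\},\qquad M(L;Y)=\max_c|\crit_c(L;Y)| .
\]
With the same ranges as in Lemma~\ref{lem.fix}, put
\[
s_k(n)=\min_\pi\max_L\max_Y\ \log M(L;Y).
\]
\end{defi}

\subsection{A lower bound}

As in \cite{Woelfel}, we separate two left assignments by placing their products on opposite sides of a multiple of $2^{n-1}$.

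\begin{lem}\label{lem.fool}
$N(f_Y;L)\ge M(L;Y)/8$.
\end{lem}

\begin{proof}
Fix $c$. For each $z\in\crit_c(L;Y)$ choose $U_z\in D(L)$, $V_z\in D(R)$ and integers $a_z,r_z$ such that
\[
T_c(U_zY)=z,\qquad (U_z+V_z)Y=a_z2^{n-1}+r_z,\qquad -2^c\le r_z<2^c .
\]
Classify the values $z$ by their parity, by bit $n-1$ of $U_zY$, and by whether $r_z\ge0$. Keep the largest of these eight classes. For kept values $z<z'$ we have $z'-z\ge2$, so the number $\delta=(U_{z'}Y\bmod2^n)-(U_zY\bmod2^n)$ satisfies $2^c<\delta<2^{n-1}$.

Suppose that the kept remainders are nonnegative. Then $f_Y(U_{z'}+V_{z'})\equiv a_{z'}\pmod 2$. On the other hand,
\[
(U_z+V_{z'})Y\equiv a_{z'}2^{n-1}+r_{z'}-\delta\pmod{2^n},\qquad -2^{n-1}<r_{z'}-\delta<0,
\]
so $f_Y(U_z+V_{z'})\equiv a_{z'}-1\pmod 2$.

If the kept remainders are negative, then $0<r_z+\delta<2^{n-1}$. In the same way, $f_Y(U_z+V_z)\equiv a_z-1$ and $f_Y(U_{z'}+V_z)\equiv a_z\pmod 2$. In both cases the kept $U_z$ form a fooling set.
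\end{proof}

\subsection{An upper bound}

\begin{lem}\label{lem.record}
$N(f_Y;L)\le 4nM(L;Y)$.
\end{lem}

\begin{proof}
For $U\in D(L)$ let $c$ be least such that $T_c(UY)\in\crit_c(L;Y)$. It exists because $\crit_{n-1}(L;Y)=\{0\}$. The record of $U$ consists of $c$, the value $T_c(UY)$, bit $n-1$ of $UY$ and, if $c>0$, bit $c-1$ of $UY$. There are at most $4nM(L;Y)$ records.

If $c=0$, the record determines $UY\bmod 2^n$, and hence the subfunction. Let $c>0$ and $V\in D(R)$. The record and $V$ determine $\Sigma=T_{c-1}(UY)+T_{c-1}(VY)$. We have $\Sigma\ne2^{n-c}-1$, since otherwise $U+V$ would be $(c-1)$-critical by (\ref{eq.add}), contrary to the choice of $c$. Therefore the addition $UY+VY$ has a carry into position $n-1$ if and only if $\Sigma\ge2^{n-c}$, whatever the carry into position $c-1$ is. So the record and $V$ determine $f_Y(U+V)$.
\end{proof}

Lemmas~\ref{lem.fix}--\ref{lem.record} yield the following theorem. For fixed $k$ its two sides differ by a polynomial factor.

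\begin{thm}\label{thm.match}
For all $1\le k\le n$,
\[
\frac18\,2^{s_k(n)}\le W_k(n)\le 4n\binom nk2^{s_k(n)}+1 .
\]
\end{thm}

\section{Analysis of $s_k(n)$}

We use the school method of multiplication. Let $Y=\sum_{j=1}^k2^{d_j}$ with distinct \emph{shifts} $d_j\in[0,n)$. Let $U$ have bits $u_i$, with $u_i=0$ for $i<0$. The bits $z_t$ of $UY$ and the carries $q_t$ satisfy $q_0=0$ and
\begin{equation}\label{eq.col}
q_t+\sum_{j=1}^k u_{t-d_j}=z_t+2q_{t+1}.
\end{equation}
We call this the equation of \emph{column} $t$. By induction, $0\le q_t\le k-1$.

\subsection{An upper bound on $s_k(n)$}

\begin{lem}\label{lem.easy}
If $Y\neq0$, then $|\crit_c(L;Y)|\le\min\{2^{c+1},\,3\cdot2^{|R|}\}$.
\end{lem}

\begin{proof}
Let $2^e$ be the largest power of $2$ that divides $Y$. The residue $XY\bmod2^{n-1}$ determines $X\bmod2^{n-1-e}$, hence $X_L\bmod2^{n-1-e}$, hence $T_c(X_LY)$. For $c$-critical $X$ this residue takes at most $2^{c+1}$ values.

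Also, for $c$-critical $X$, equation (\ref{eq.add}) shows that $T_c(X_LY)+T_c(X_RY)$ is $0$, $-1$ or $-2$ modulo $2^{n-1-c}$. So each value of $X_R$ accounts for at most three elements of $\crit_c(L;Y)$.
\end{proof}

The ordering in the next proof reads almost all of the upper half of $X$, and then a thin arithmetic progression. The columns near position $n/2$ then contain few of the bits read, whatever the shifts are.

\begin{lem}\label{lem.upper}
For all $1\le k\le n$, we have $s_k(n)\le \dfrac n2-\dfrac n{16k}+2k+1$.
\end{lem}

\begin{proof}
Put $g=\lfloor n/(16k)\rfloor$, $a=\lfloor n/2\rfloor-g$ and $b=a+4g$. Then $0\le a\le b\le n-1$. Take any ordering that has
\[
L^*=[b,n)\cup\{i\in[0,b)\mid i\equiv0\pmod{2k}\}
\]
as a prefix. Since $b\ge\lfloor n/2\rfloor\ge8kg$, the second set has at least $4g$ elements. Hence $n-|L^*|\le a$.

Let $L$ be a prefix and let $Y$ have weight $k$. If $L\supseteq L^*$ or $c\le a$, then $|\crit_c(L;Y)|\le3\cdot2^a$ by Lemma~\ref{lem.easy}.

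Otherwise $L\subseteq L^*$ and $c>a$. Let $U\in D(L)$. By (\ref{eq.col}), the bits of $UY$ in $[a,b)$ are determined by $q_a$ and by the bits $u_i$ with $i\in L\cap\bigcup_j[a-d_j,b-d_j)$. These indices are smaller than $b$, so they are multiples of $2k$. There are at most $k\lceil 4g/(2k)\rceil\le2g+k$ of them. Allowing all values for the bits in $[b,n-1)$, we get
\[
|\crit_c(L;Y)|\le k\,2^{2g+k}\,2^{n-1-b}\le k\,2^k\,2^a,
\]
because $n-1-b+2g=n-1-\lfloor n/2\rfloor-g\le a$.

In all cases $\log M(L;Y)\le a+2k$, and the lemma follows.
\end{proof}

\subsection{A lower bound on $s_k(n)$}

Fix any ordering of $[0,n)$. In this subsection $c=\lfloor n/2\rfloor$, $L$ is the prefix with $c$ elements, and $C=[c,n)$ is the set of upper columns. For $S\in\{L,R\}$ let
\[
F(S;Y)=\max_z|\{U\in D(S)\mid T_c(UY)=z\}| .
\]

\begin{lem}\label{lem.fibre}
If $Y$ is odd, then $|\crit_c(L;Y)|\ge 2^c/(F(L;Y)F(R;Y))$.
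\end{lem}

\begin{proof}
Multiplication by $Y$ permutes the residues modulo $2^n$. So exactly $2^{c+1}$ numbers $X$ satisfy $T_c(XY)=0$, and all of them are $c$-critical. For such $X$, a value of $T_c(X_LY)$ leaves at most two values for $T_c(X_RY)$, by (\ref{eq.add}). Each value of $T_c(X_LY)$ thus comes from at most $2F(L;Y)F(R;Y)$ of these numbers.
\end{proof}

We therefore need a single $Y$ for which the upper half of $UY$ nearly determines $U$, both on $D(L)$ and on $D(R)$.

\begin{defi}
Let $d_1=0$ and $d_2,\dots,d_k\in[1,n)$. The \emph{greedy matching} of $S\in\{L,R\}$ starts from $A_0(S)=S$ and $C_0(S)=C$. In round $j=1,\dots,k$, every index $i\in A_{j-1}(S)$ with $i+d_j\in C_{j-1}(S)$ is matched to the column $i+d_j$. The indices and columns still unmatched after round $j$ form $A_j(S)$ and $C_j(S)$.
\end{defi}

\begin{defi}
For an integer $\ell\ge1$, such a sequence $(d_1,\dots,d_k)$ is \emph{$\ell$-free} if the equation $a_0+a_2d_2+\dots+a_kd_k=0$ has only the zero solution in integers of absolute value at most $\ell$.
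\end{defi}

The terms of an $\ell$-free sequence are distinct. In the next lemma, the choice of $d_2$ is essentially Bryant's averaging argument \cite{Bryant}. The later rounds apply it again to what is left.

\begin{lem}\label{lem.greedy}
If $B=(2\ell+1)^k<n-1$, then there is an $\ell$-free sequence $(d_1,\dots,d_k)$ with
\[
|A_k(L)|+|A_k(R)|\le\frac{2n}{k+3}+2B .
\]
\end{lem}

\begin{proof}
Write $m_j=|A_j(L)|+|A_j(R)|$. Since $d_1=0$, we have $A_1(S)=S\cap[0,c)$, and so $m_1=c\le n/2$. Since $|S|\le|C|$, we always have $|A_j(S)|\le|C_j(S)|$.

Suppose that an $\ell$-free sequence $(d_1,\dots,d_j)$ with $1\le j<k$ has been chosen. Let $\gamma(d)\le m_j$ be the total number of indices that the two matchings would match in round $j+1$ if $d_{j+1}=d$. Every pair $(i,t)\in A_j(S)\times C_j(S)$ has $t-i\in[1,n)$. Hence
\[
\sum_{d=1}^{n-1}\gamma(d)=\sum_{S\in\{L,R\}}|A_j(S)|\,|C_j(S)|\ge|A_j(L)|^2+|A_j(R)|^2\ge\frac{m_j^2}2 .
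\]
A nonzero solution for the extended sequence must have $a_{j+1}\ne0$, and then it determines $d$. So at most $B$ values of $d$ destroy $\ell$-freeness. Let $d_{j+1}$ maximize $\gamma$ among the other values. Then
\[
m_j-m_{j+1}\ge\frac{m_j^2/2-Bm_j}{n}=\frac{m_j(m_j-2B)}{2n}.
\]

Put $v_j=m_j-2B$. If $v_k\le0$, we are done. Otherwise all $v_j$ are positive and $v_j-v_{j+1}\ge v_jv_{j+1}/(2n)$. This means that $1/v_{j+1}\ge1/v_j+1/(2n)$. As $1/v_1\ge2/n$, we obtain $1/v_k\ge(k+3)/(2n)$.
\end{proof}

Next we recover the matched bits from their columns. This would be easy if there were no carries and the matching had no alternating cycle, that is, if it were uniquely restricted in the sense of Golumbic, Hirst and Lewenstein \cite{GHL}. The greedy rule and $\ell$-freeness together provide a substitute.

\begin{lem}\label{lem.decode}
Let $p\ge1$ and $\ell\ge2p\log n+1$ be integers. Let $(d_1,\dots,d_k)$ be $\ell$-free and $Y=\sum_j2^{d_j}$. Then for $S\in\{L,R\}$,
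\[
F(S;Y)\le2^{|A_k(S)|}(2k)^{1+n/p}.
\]
\end{lem}

\begin{proof}
For a matched column $t$, let $J(t)$ be the round in which it was matched, and let $\mu(t)=t-d_{J(t)}$ be its partner. Let $e_0,\dots,e_k$ be the unit vectors of $\mathbb Z^{k+1}$. Define a directed multigraph $G$ on $C$ with two kinds of labeled arcs:
\begin{itemize}
\item a \emph{carry arc} $t\to t+1$ with label $e_0$, whenever $t,t+1\in C$;
\item a \emph{bit arc} $t\to\mu(t)+d_j$ with label $e_j-e_{J(t)}$, whenever $t$ is matched, $j\in\{1,\dots,k\}\setminus\{J(t)\}$ and $\mu(t)+d_j\in C$.
\end{itemize}
Every arc $t\to t'$ with label $(\lambda_0,\dots,\lambda_k)$ satisfies
\begin{equation}\label{eq.label}
t'-t=\lambda_0+\sum_{j=1}^k\lambda_jd_j,\qquad\sum_{j=1}^k\lambda_j=0,\qquad \max_j|\lambda_j|\le1 .
\end{equation}

\begin{claim}\label{cl.zero}
No directed cycle of $G$ has label sum zero.
\end{claim}

Suppose that the cycle $t_1\to\dots\to t_r\to t_{r+1}=t_1$ has label sum zero. Coordinate $0$ shows that it has no carry arc. So every $t_i$ is matched, $t_{i+1}=\mu(t_i)+d_{j_i}$ for some $j_i\ne J(t_i)$, and $\sum_ie_{j_i}=\sum_ie_{J(t_i)}$.

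Choose $i$ so that $j=j_i$ is as small as possible. By the last equality, every column on the cycle was matched in round $j$ or later. Hence $\mu(t_i)\in A_{j-1}(S)$ and $\mu(t_i)+d_j=t_{i+1}\in C_{j-1}(S)$. The greedy rule then matches $\mu(t_i)$ in round $j$. Thus $J(t_i)=j_i$, a contradiction.

\begin{claim}\label{cl.cut}
There is a set $Q\subseteq C$ with $|Q|\le n/p$ such that $G-Q$ has no directed cycle.
\end{claim}

We use the ball-growing method of Awerbuch \cite{Awerbuch}, ignoring the directions of arcs. Pick a vertex, and let $H_r$ be the ball of radius $r$ around it. Let $r\ge0$ be least with $|H_{r+1}|\le(1+1/p)|H_r|$. Then $n\ge|H_r|\ge(1+1/p)^r\ge2^{r/p}$, so $r\le p\log n$. Add $H_{r+1}\setminus H_r$ to $Q$, delete $H_{r+1}$, and repeat in the remaining graph until it is empty. The chosen balls $H_r$ are disjoint, so $|Q|\le n/p$. They are the components of $G-Q$, and each has a rooted spanning tree of depth at most $p\log n$.

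Consider one component. Let $\phi(t)$ be the sum of the labels on the tree path from the root to $t$, where an arc traversed backwards counts negatively. For an arc $t\to t'$ of the component with label $\lambda$, the vector $a=\phi(t)+\lambda-\phi(t')$ is the signed label sum of a closed walk of length at most $\ell$. By (\ref{eq.label}) and $d_1=0$,
\[
a_0+\sum_{j=2}^ka_jd_j=0,\qquad\sum_{j=1}^ka_j=0,\qquad\max_j|a_j|\le\ell .
\]
By $\ell$-freeness $a_0=a_2=\dots=a_k=0$, and then $a_1=0$ as well. So $\lambda=\phi(t')-\phi(t)$ for every arc of the component. Any directed cycle in it would have label sum zero, which Claim~\ref{cl.zero} excludes. This proves Claim~\ref{cl.cut}.

\medskip
Now let $U\in D(S)$ and suppose that $T_c(UY)$ is given. Then $z_t$ is known for $t\in[c,n-1)$. Define the \emph{state} of a column $t\in C$ to be $q_{t+1}$, together with $u_{\mu(t)}$ if $t$ is matched. We claim that $U$ is determined by the following additional data:
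\begin{itemize}
\item the bit $z_{n-1}$ and the carry $q_c$;
\item the bits $u_i$ with $i\in A_k(S)$;
\item the states of the columns in $Q$.
\end{itemize}
These data take at most $2k\cdot2^{|A_k(S)|}(2k)^{|Q|}$ values, so the claim implies the lemma.

Process the columns of $G-Q$ in topological order. When $t$ is reached, the states of all its in-neighbors in $G$ are known. The carry $q_t$ is known, because $t=c$ or there is a carry arc $t-1\to t$. Consider a term $u_i$ of (\ref{eq.col}), with $i=t-d_j$, such that $i$ is not matched to $t$. If $i\notin S$, then $u_i=0$. If $i\in A_k(S)$, then $u_i$ is given. Otherwise $i=\mu(t')$ for some $t'\ne t$. Then $j\ne J(t')$, so there is a bit arc $t'\to t$, and again $u_i$ is known.

If $t$ is matched, the only remaining term on the left of (\ref{eq.col}) is $u_{\mu(t)}$, and reducing modulo $2$ gives its value. Whether or not $t$ is matched, (\ref{eq.col}) then gives $q_{t+1}$. In the end all states are known, and with them all bits of $U$.
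\end{proof}

Put $K(n)=\lfloor\log n/(8\log\log n)\rfloor$.

\begin{lem}\label{lem.lower}
For all sufficiently large $n$ and all $1\le k\le n$, with $k'=\min\{k,K(n)\}$,
\[
s_k(n)\ge\frac n2-\frac{2n}{k'+3}-\frac n{\log n}-2k .
\]
\end{lem}

\begin{proof}
Let $p=\lceil\log n\rceil^2$ and $\ell=2\lceil\log n\rceil^3+1$. For large $n$ we have $(2\ell+1)^{k'}\le(\log n)^{4K(n)}\le\sqrt n$. Lemmas~\ref{lem.greedy} and~\ref{lem.decode}, applied with $k'$, give an odd number $Y'$ of weight $k'$ such that
\[
\log\bigl(F(L;Y')F(R;Y')\bigr)\le\frac{2n}{k'+3}+2\sqrt n+2\Bigl(1+\frac np\Bigr)\log(2k')\le\frac{2n}{k'+3}+\frac n{\log n}-1 .
\]

At least $k-k'$ of the bits of $Y'$ in $[n-k,n)$ are zero. Change $k-k'$ of them to one. The result $Y$ is odd, has weight $k$, and satisfies $Y\equiv Y'\pmod{2^{n-k}}$. So $T_c(UY)$ determines all but at most $k$ bits of $T_c(UY')$, and therefore $F(S;Y)\le2^kF(S;Y')$.

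By Lemma~\ref{lem.fibre}, $\log M(L;Y)$ is at least the stated bound. Since the ordering was arbitrary, so is $s_k(n)$.
\end{proof}

We can now state our main result.

\begin{thm}\label{thm.main}
\begin{enumerate}
\item[(a)] For all sufficiently large $n$ and all $2\le k\le K(n)$,
\[
\frac n2-\frac{2n}{k+3}-\frac{2n}{\log n}\le\log W_k(n)\le\frac n2-\frac n{16k}+\log^2n .
\]
In particular, $W_k(n)=2^{n/2-\Theta(n/k)}$ in this range, with absolute implied constants.
\item[(b)] Let $1\le k=k(n)=o(n)$. Then $W_k(n)=2^{n/2+o(n)}$ if and only if $k(n)\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{thm.match} gives
\[
s_k(n)-3\le\log W_k(n)\le s_k(n)+\log\binom nk+\log n+3 .
\]
We insert Lemmas~\ref{lem.upper} and~\ref{lem.lower}.

In (a) we have $k'=k$. For large $n$ we also have $2k+3\le n/\log n$ and $(k+1)\log n+2k+4\le\log^2n$, which gives the two inequalities. Both $n/\log n$ and $\log^2 n$ are $o(n/k)$ uniformly for $k\le K(n)$.

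In (b) we have $\log\binom nk\le k\log(en/k)=o(n)$, so $\log W_k(n)\le n/2-n/(16k)+o(n)$. If $k$ is bounded along a subsequence, this is $n/2-\Omega(n)$ along that subsequence. If $k\to\infty$, then $k'\to\infty$, and the lower bound is $n/2-o(n)$.
\end{proof}

\subsection{The case $k=2$}

For $1\le h<n$, divide $[0,n)$ into its residue classes modulo $h$. A set is \emph{split} if it meets both $L$ and $R$. Let $\spl_h(L)$ be the number of split classes. The set ${\rm Split}(L,R;a,b)$ of \cite{Qin} lists the split classes of $\{0,\dots,b\}$ modulo $h=b-a$. For given $h$ it is largest when $b=n-1$, so Qin's exponent is
\[
s_*(n)=\min_\pi\ \max_{L\text{ a prefix of }\pi}\ \max_h\ \spl_h(L).
\]

The next lemma is the main theorem of \cite{Qin}, up to polynomial factors. Appendix~\ref{app} contains a short proof for our definition of width.

\begin{lem}\label{lem.qin}
For $n\ge2$, we have $2^{s_*(n)-1}\le W_2(n)\le4n^32^{s_*(n)}$.
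\end{lem}

Restricting an ordering to $[0,n')$ shows that $s_*(n')\le s_*(n)$ for $n'\le n$. In the next two proofs we may therefore assume that $6$ divides $n$.

\begin{lem}\label{lem.twolower}
$s_*(n)\ge2n/13-O(1)$.
\end{lem}

\begin{proof}
Let $|L|=n/2$ and $s=\sigma n=\max_h\spl_h(L)$. We may assume that $\sigma\le1/3$. Let $I_1,I_2,I_3$ be the consecutive thirds of $[0,n)$. Call a pair of indices \emph{good} if it is split and its elements lie in different thirds. Each third contains at most $(n/6)^2$ split pairs. So there are at least $n^2/4-3(n/6)^2=n^2/6$ good pairs.

We charge a good pair $i<i'$ to $h=(i'-i)/2$ if $i\in I_1$, $i'\in I_3$ and $i'-i$ is even. In this case the midpoint $i+h$ lies in $I_2$. We charge every other good pair to $h=i'-i$. A pair charged to $h$ always lies in a split class modulo $h$.

Each class modulo $h$ contains at most two pairs charged to $h$. Indeed, at most two pairs of consecutive elements of the class join different thirds. If the class also contains a pair of difference $2h$ that is charged to $h$, then it has exactly one element in $I_2$. The only candidates are then the three sides of a triangle, and at most two of them are split.

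Let $h\le n/2$. There are $h$ classes, and $\min\{h,n-2h\}$ of them have at least three elements. So at most $\min\{s,h\}+\min\{s,h,n-2h\}$ pairs are charged to $h$.

Let $h>n/2$. Each class contains at most one pair, so the charge is at most $\min\{s,n-h\}$. If $h$ is even, only pairs that meet $I_2$ are charged to it. The charge is then at most $\min\{s,4n/3-2h\}$ for $h\le2n/3$, and it is zero for larger $h$.

We sum over $h$ and divide by $n^2$. The summands are Lipschitz functions of $\eta=h/n$, so
\begin{align*}
\frac16-O\Bigl(\frac1n\Bigr)&\le\int_0^{1/2}\bigl(\min\{\sigma,\eta\}+\min\{\sigma,\eta,1-2\eta\}\bigr)\,d\eta\\
&\qquad+\frac12\int_{1/2}^1\min\{\sigma,1-\eta\}\,d\eta+\frac12\int_{1/2}^{2/3}\min\{\sigma,\tfrac43-2\eta\}\,d\eta\\
&=\Bigl(\sigma-\frac{5\sigma^2}4\Bigr)+\Bigl(\frac\sigma4-\frac{\sigma^2}4\Bigr)+\Bigl(\frac\sigma{12}-\frac{\sigma^2}8\Bigr)
=\frac16+\frac{(13\sigma-2)(2-3\sigma)}{24}.
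\end{align*}
Since $2-3\sigma\ge1$, it follows that $\sigma\ge2/13-O(1/n)$.
\end{proof}

For the upper bound we describe sets by step-function densities, as is done for Erd\H{o}s's minimum overlap problem \cite{Haugland}. Here every prefix of the ordering has to be controlled.

\begin{lem}\label{lem.twoupper}
$s_*(n)\le6n/25+O(\sqrt{n\log n})$.
\end{lem}

\begin{proof}
Let $n=6m$, and let $\xi_0,\dots,\xi_{n-1}$ be independent uniform random reals between $0$ and $1$. For $\rho=(\rho_0,\dots,\rho_5)\in[0,1]^6$ put $L(\rho)=\{i\mid\xi_i\le\rho_{\lfloor i/m\rfloor}\}$. Let $\rho$ move along the polygonal path through
\[
\begin{array}{lll}
P_0=(0,0,0,0,0,0),&P_1=(.3,.4,0,0,0,.1),&P_2=(.3,.4,0,1,0,.1),\\
P_3=(.9,1,0,1,.6,.7),&P_4=(.9,1,1,1,.6,.7),&P_5=(1,1,1,1,1,1).
\end{array}
\]
No coordinate decreases, so the sets $L(\rho)$ are nested. The following claim is proved in Appendix~\ref{app}.

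\begin{claim}\label{cl.path}
For every $\rho$ on the path and every $h$, we have $\E\,\spl_h(L(\rho))\le1.44\,m=6n/25$.
\end{claim}

For $t=0,\dots,n$ let $L_t$ be the set $L(\rho)$ at the point of the path where its expected size is $t$. Each of $|L_t|$ and $\spl_h(L_t)$ is a sum of at most $n$ independent indicators. By Hoeffding's inequality \cite{Hoeffding}, such a sum deviates from its mean by more than $\Delta=\sqrt{2n\ln n}$ with probability at most $2e^{-2\Delta^2/n}=2n^{-4}$. There are $n(n+1)$ sums, so for some outcome none of them deviates by more than $\Delta$.

Fix this outcome, and take an ordering in which every $L_t$ is a prefix. Its prefix of size $t$ differs from $L_t$ in at most $\Delta$ elements, and each element changes $\spl_h$ by at most one. So every prefix $L$ has $\spl_h(L)\le6n/25+2\Delta$ for all $h$.
\end{proof}

Together, the last three lemmas give the following.

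\begin{thm}\label{thm.two}
We have
\[
\frac{2n}{13}-O(1)\le s_*(n)\le\frac{6n}{25}+O\bigl(\sqrt{n\log n}\bigr),
\]
and the same bounds hold for $\log W_2(n)$.
\end{thm}

\section{Conclusion}

We have extended Qin's characterization of the OBDD-width from factors with two ones to factors with any fixed number $k$ of ones. For $2\le k\le\log n/(8\log\log n)$ the exponent falls short of $n/2$ by $\Theta(n/k)$. Whenever $k\to\infty$ and $k=o(n)$, the lower and upper bounds meet at the concrete exponent $n/2$, up to $o(n)$.

Some questions remain open. The constants $1/16$ and $2$ in Theorem~\ref{thm.main} do not match, and we have not shown that $s_*(n)/n$ converges. The restriction on $k$ in Theorem~\ref{thm.main}(a) comes from the need for $\ell$-free shifts, and we do not know how far the estimate $n/2-\Theta(n/k)$ extends. Finally, our lower bounds fix one factor, so they give no new bound for unrestricted multiplication.

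\appendix
\section{Proofs of Lemma~\ref{lem.qin} and Claim~\ref{cl.path}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem.qin}]
Let $Y=2^{n-1-a}+2^{n-1-b}$ with $0\le a<b<n$, and let $h=b-a$. Then $f_Y(X)$ is bit $b$ of $X+2^hX$. Call $i\in[h,b)$ a \emph{tie} if $x_i=x_{i-h}$. We have $f_Y(X)=x_a\oplus x_b\oplus\kappa$, where $\kappa=x_i$ for the largest tie $i$, and $\kappa=0$ if there is no tie. An assignment can alternate along a class modulo $h$ in two ways, which we call its \emph{phases}.

For the lower bound we use the alternating assignments of \cite{Qin}. Given $h$, take $b=n-1$. Consider the assignments that alternate along every class, with fixed phases on the class of $b$ and on all classes that are not split. There are at least $2^{\spl_h(L)-1}$ of them. They have no ties and agree on $x_a$ and $x_b$, so they all give the same value of $f_Y$.

Take two of them and exchange their right parts. The two new assignments have the same nonempty set of ties, namely the indices $i$ such that $\{i-h,i\}$ is split and lies in a class where the phases differ. At the largest tie, one of them has the value $1$ and the other has the value $0$. So for one of them the value of $f_Y$ has changed. Hence the left parts form a fooling set, and $N(f_Y;L)\ge2^{\spl_h(L)-1}$.

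For the upper bound let $a<b$ be arbitrary. Given a left assignment, let $r\in\{h,\dots,b\}$ be least such that some extension of it has no tie in $[r,b)$. This extension alternates along each class of $I=[r-h,b)$ modulo $h$. Record $r$, the phases on the split classes of $I$, and those of the bits $x_a,x_b,x_{r-1}$ that belong to $L$. There are at most $8n2^{\spl_h(L)}$ records.

Now let any right assignment be given. A class of $I$ that is contained in $L$ produces no tie in $[r,b)$. On every other class of $I$, all values follow from the record and the right assignment. So we can find the largest tie in $[r,b)$ and its value, if there is one. If there is none, then either $r=h$ and $\kappa=0$, or $r-1$ is a tie by the minimality of $r$, and $\kappa=x_{r-1}$. Hence $N(f_Y;L)\le8n2^{\spl_h(L)}$.

Both inequalities of the lemma now follow from Lemma~\ref{lem.fix}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl.path}]
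We have $\spl_h(L)\le\min\{h,|L|,|R|\}$. This settles the case $h\le1.44m$. It also settles the segments $P_0P_1$ and $P_4P_5$, on which $\E|L|\le0.8m$ and $\E|R|\le0.8m$, respectively.

Let $h>1.44m$. Each class then has at most one element in each block $[jm,(j+1)m)$. A class that meets exactly the blocks $j\in J$ is split with probability
\[
\psi(J)=1-\prod_{j\in J}\rho_j-\prod_{j\in J}(1-\rho_j).
\]
On each of $P_1P_2$ and $P_3P_4$ only one coordinate changes. The expectation is therefore affine there, and it is bounded by its values at the endpoints. It remains to treat the segment $P_2P_3$, on which
\[
\rho=\rho^*+\tau(1,1,0,0,1,1),\qquad\rho^*=(.6,.7,0,1,.3,.4),\qquad|\tau|\le0.3 .
\]
A product of nonnegative affine functions that are all nondecreasing, or all nonincreasing, is convex. So the expectation is concave in $\tau$. Reflecting $i\mapsto n-1-i$ and exchanging $L$ with $R$ preserves $\spl_h$ and replaces $\tau$ by $-\tau$. Hence the maximum is attained at $\rho=\rho^*$.

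At this point the expectation equals $m\,\Phi(h/m)$, where
\[
\Phi(\eta)=\int_0^\eta\psi\bigl(\{\lfloor u+j\eta\rfloor\mid j=0,1,2,\dots\}\cap\{0,\dots,5\}\bigr)\,du .
\]
The integrand can change only at the residues of $0,\dots,6$ modulo $\eta$. Two of these residues coincide only if $j\eta\in\{1,\dots,6\}$ for some integer $j$. So $\Phi$ is continuous, and it is affine between consecutive values of $\eta$ with this property.

For $4/3\le\eta\le6$ these values are $4/3$, $6$ and those in the table below. We have $\Phi(4/3)\le4/3$ and $\Phi(6)=0$. The table lists the sets $J$ that occur, written as strings of digits, and the length of the range of $u$ on which each of them occurs.
\[
\begin{array}{c|c|l|l|l}
\eta&\text{length}&J&1-\psi(J)&\Phi(\eta)\\\hline
3/2&1/2&0134,\ 0235,\ 1245&.126,\ 0,\ .126&1.374\\
5/3&1/3&0135,\ 0235,\ 0245,\ 124,\ 134&.168,\ 0,\ .168,\ .21,\ .21&4.244/3\\
2&1&024,\ 135&.28,\ .28&1.44\\
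5/2&1/2&025,\ 035,\ 13,\ 14,\ 24&.24,\ .24,\ .7,\ .42,\ .7&1.35\\
3&1&03,\ 14,\ 25&.6,\ .42,\ .6&1.38\\
4&1&04,\ 15&.46,\ .46&1.08\\
5&1&05&.48&0.52
\end{array}
\]
All entries are exact, and no value of $\Phi$ exceeds $1.44$.
\end{proof}

\end{document}
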